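# A Short Proof of Quadratic Convergence of Full-Step Differential Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the quadratic convergence theorem for Differential Dynamic Programming stated by Liao and Shoemaker, for states and controls of any dimension. As in their proof, full steps are taken, the data are three times continuously differentiable on a compact convex set that contains the iterates and has the solution in its interior, and the matrices inverted by the algorithm are uniformly positive definite. The proof differentiates one exact formula for the total cost. The same formula shows that, near the solution, a line search with parameter below $1/2$ accepts the full step.

## Introduction

We consider the discrete-time optimal control problem

$$\min_{u_1,\dots,u_N}\ J=\sum_{t=1}^{N} g_t(x_t,u_t),\qquad x_{t+1}=f_t(x_t,u_t),\qquad x_1=\bar x_1\ \text{fixed}, \tag{$P_0$}$$

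with states $x_t\in R^n$ and unconstrained controls $u_t\in R^m$. The state $x_{N+1}$ does not enter the cost, so we set $f_N=0$.

Differential Dynamic Programming (**DDP**) is due to Mayne [8] and was developed in the book of Jacobson and Mayne [4]. Each iteration builds affine feedback laws in a backward sweep and then applies them to the nonlinear system. The Appendix records the algorithm in the form used by Yakowitz and Rutherford [13] and by Liao and Shoemaker [6].

The purpose of this paper is to simplify the proof of the main theorem of [6]. We describe a sequence of controls by its deviations $w_t$ from the feedback laws of the current iteration. In these coordinates the next iterate is $w=0$, and the cost is a constant plus $\sum_t w_t^TC_tw_t$ plus Taylor remainders of third order. The gradient of the cost vanishes at the solution, so the coordinates of the solution are of second order in the current error. This is the assertion of the theorem.

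## A Short Convergence Proof for the DDP Algorithm

Pantoja [10] and Murray and Yakowitz [9] obtained the quadratic rate by comparing DDP with Newton's method. Di and Lamperski [2] extended that comparison to dynamic games. Liao and Shoemaker [6, 7] argued directly from the algorithm. Their proof in [6] is written for $m=n=1$; it computes the case $N=2$ and continues by induction on $N$.

The closest later proofs concern constrained versions of DDP. Pavlov, Shames and Manzie [11, Theorem 2] start from an expansion, their (16), which in the unconstrained case amounts to estimate (8) below. They attribute it to Taylor's theorem in the variables of one stage, and do not treat the dependence on later stages through the value model. Our final step, from (8) to the conclusion, is the same as theirs. Xu, Gould and Shames [12, Proposition 1] do treat that dependence, by a backward induction that expands the costate equations block by block. Their algorithm modifies DDP by putting a costate in place of $Q_{t+1}$ in the second-order terms.

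The proof below needs no comparison with another method, no costates, and no backward propagation of errors. Its ingredients are known. The description of the backward sweep by Taylor polynomials goes back to [8, 4]. Completing squares and summing along a trajectory is the classical treatment of the linear-quadratic regulator [1], and the same summation gives the performance difference lemma [5]. Feedback is used to parametrize trajectories in [3], among other places. What we add is the observation that differentiating the summed identity at the solution yields the rate.

Write $U=(u_1,\dots,u_N)$ for a policy, $J(U)$ for its cost, and $z_t=(x_t,u_t)$ for the pairs along its trajectory. A policy *lies in* a set $D\subset R^{n+m}$ if all its pairs belong to $D$. Norms are Euclidean norms and their operator norms.

**Theorem:** Assumptions:

1) The functions $g_t$ and $f_t$ are three times continuously differentiable on a compact convex set $D\subset R^{n+m}$.

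2) The policies $U^{(l)}$, $l\ge0$, are generated by DDP with the full step $\varepsilon=1$.

3) The matrices $C_t(U^{(l)})$ are uniformly positive definite: they are positive definite, and $\|C_t(U^{(l)})^{-1}\|\le\gamma$ for some $\gamma$ and all $t,l$.

4) Every $U^{(l)}$ lies in $D$.

5) $U^*$ is a solution of $(P_0)$ that lies in $\operatorname{int}D$.

Conclusion: There is a constant $c>0$, depending only on $f,g,D,N$ and $\gamma$, such that

$$\|U^{(l+1)}-U^*\|\le c\,\|U^{(l)}-U^*\|^2\qquad\text{for all } l\ge 0. \tag{1}$$

In particular, the iterates converge quadratically to $U^*$ if $c\,\|U^{(0)}-U^*\|<1$.

The statement in [6] also assumes that $U^{(l)}\to U^*$ and that $U^{(0)}$ is close to $U^*$. Neither is needed for (1). Assumptions 2) and 3) make explicit two conventions that the proof in [6] uses and without which the statement would be false.

*The step length.* The proof in [6] takes $\varepsilon=1$; see its equations (24) and (32). The appendix of [6], however, includes a line search with parameter $\sigma=1/2$. For $N=1$ and $g_1=u^2$, that search rejects $\varepsilon=1$ and gives $u^{(l+1)}=u^{(l)}/2$, which violates (1). The Corollary below covers every $\sigma\in(0,1/2)$.

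*Positive definiteness.* In [6] the matrices $C_t$ are assumed positive definite "in $D$", and the constant in the estimate is bounded by continuity on $D$. Positive definiteness for all policies lying in $D$ implies 3), because these policies form a compact set on which the backward sweep is continuous. For the same reason it suffices, for a convergent sequence, to have positive definiteness at the iterates and at their limit. The iterates alone do not suffice: for $N=1$ and $g_1=u^4$ we have $C_1=6u^2>0$ at every iterate, but $u^{(l+1)}=2u^{(l)}/3$.

**Proof:** Fix $l$. Put $\bar U=U^{(l)}$, with pairs $\bar z_t=(\bar x_t,\bar u_t)$, and let $e=\|\bar U-U^*\|$. Constants in $O(\cdot)$ depend only on $f,g,D,N$ and $\gamma$. By (A.1)–(A.7), the coefficients $P_t,Q_t,\alpha_t,\beta_t$ are polynomials in the entries of the $C_s^{-1}$ and in derivatives of $f$ and $g$ at points of $D$. Hence they are $O(1)$.

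**a) Coordinates.** Let $\pi_t(x)=\bar u_t+\alpha_t+\beta_t(x-\bar x_t)$ be the feedback law of stage $t$. For $w=(w_1,\dots,w_N)\in R^{Nm}$, define the policy $U[w]$ and its pairs $z_t[w]$ by

$$x_1=\bar x_1,\qquad u_t=\pi_t(x_t)+w_t,\qquad x_{t+1}=f_t(x_t,u_t). \tag{2}$$

Then $U^{(l+1)}=U[0]$, and $U^*=U[w^*]$ with $w_t^*=u_t^*-\pi_t(x_t^*)$. The $\pi_t$ have Lipschitz constants $O(1)$, as do the $f_t$ on $D$. Composing these maps in (2) gives

$$z_t[w]-z_t[w']=O(\|w-w'\|)\qquad\text{if } z_s[w],\,z_s[w']\in D\text{ for all } s<t. \tag{3}$$

The same argument with $\pi_t$ replaced by $0$ gives $z_t^*-\bar z_t=O(e)$.

**b) The cost in these coordinates.** Set $V_{N+1}=0$, $v_{N+1}=0$, and

$$V_t(x)=v_t+Q_t^T(x-\bar x_t)+(x-\bar x_t)^TP_t(x-\bar x_t),\qquad v_t=v_{t+1}+g_t(\bar z_t)-\alpha_t^TC_t\alpha_t .$$

Write $\xi=x-\bar x_t$ and $\eta=u-\bar u_t$. By the chain rule and (A.1)–(A.5), the second-order Taylor polynomial of $g_t+V_{t+1}\circ f_t$ at $\bar z_t$ is

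$$g_t(\bar z_t)+v_{t+1}+E_t^T\xi+D_t^T\eta+\xi^TA_t\xi+\eta^TB_t\xi+\eta^TC_t\eta .$$

Formulas (A.6) and (A.7) complete the square in $\eta$. Thus, with $z=(x,u)$ and $r_t$ denoting the Taylor remainder,

$$g_t(z)+V_{t+1}(f_t(z))=V_t(x)+(u-\pi_t(x))^TC_t(u-\pi_t(x))+r_t(z). \tag{4}$$

The left side has third derivatives $O(1)$ on the convex set $D$, so

$$r_t(z)=O(\|z-\bar z_t\|^3),\qquad \nabla r_t(z)=O(\|z-\bar z_t\|^2)\qquad (z\in D). \tag{5}$$

Sum (4) along the trajectory (2). The terms $V_t$ telescope, leaving the exact formula

$$J(U[w])=V_1(\bar x_1)+\sum_{t=1}^N w_t^TC_tw_t+\sum_{t=1}^N r_t(z_t[w]). \tag{6}$$

**c) Differentiation at the solution.** By 5), the maps $z_t[w]$ are differentiable and take values in $D$ for $w$ near $w^*$. By (3), their derivatives at $w^*$ are $O(1)$. The left side of (6) is minimal at $w^*$, so for each $s$

$$0=2C_sw_s^*+\sum_{t=1}^N\Big(\frac{\partial z_t}{\partial w_s}[w^*]\Big)^T\nabla r_t(z_t^*). \tag{7}$$

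The sum is $O(e^2)$ by (5), and $\|C_s^{-1}\|\le\gamma$. Therefore

$$w^*=O(e^2). \tag{8}$$

Both $U[0]$ and $U[w^*]$ lie in $D$, so (3) gives

$$U^{(l+1)}-U^*=U[0]-U[w^*]=O(\|w^*\|)=O(e^2).\qquad\blacksquare$$

Formula (6) also settles the behavior of the line search. This is not needed for the Theorem.

**Corollary:** Keep assumptions 1), 3), 4) and 5), but generate the iterates with the line search of Step 3 in the Appendix, where $0<\sigma<1/2$. If $\|U^{(0)}-U^*\|$ is small enough, in terms of $f,g,D,N,\gamma,\sigma$ and $U^*$, then every step taken is a full step and (1) holds.

**Proof:** Relations (3)–(8) do not depend on how the step length is chosen. Put $\alpha=(\alpha_1,\dots,\alpha_N)$, so that $\bar U=U[-\alpha]$. By the definition of $w^*$,

$$\alpha_t=(u_t^*-\bar u_t)-\beta_t(x_t^*-\bar x_t)-w_t^*=O(e+e^2).$$

If $e=0$, then $\alpha=0$ and the algorithm stays at $U^*$. Suppose that $e>0$ is small. Applying (3) and (8) for $t=1,\dots,N$ in turn gives $z_t[0]=z_t^*+O(e^2)\in D$. Hence $U[0]$ lies in $D$ and $\|U[0]-U^*\|\le ce^2<e$. In particular $U[0]\ne\bar U$, so $\alpha\neq0$.

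By (A.6), (A.8) and 3),

$$\theta_1=-2\sum_t\alpha_t^TC_t\alpha_t\le-2\|\alpha\|^2/\gamma .$$

Evaluate (6) at $w=0$ and at $w=-\alpha$, and subtract. Since $r_t(\bar z_t)=0$, estimates (3) and (5) give

$$J(U[0])-J(\bar U)=\tfrac12\theta_1+O(\|\alpha\|^3).$$

For small $e$ this is less than $\sigma\theta_1$, so the full step is accepted. The error decreases, and the argument applies again at the next iteration. $\blacksquare$

## Appendix: The DDP Algorithm for Problem $(P_0)$

The following is one iteration of the algorithm in [13, 6], starting from a policy $\bar U$. The constant in the line search is left as a parameter $\sigma$.

**Step 1:** (Trajectory) Compute $\bar x_{t+1}=f_t(\bar x_t,\bar u_t)$ for $t=1,\dots,N$. Set $P_{N+1}=0$, $Q_{N+1}=0$ and $\theta_{N+1}=0$.

**Step 2:** (Backward sweep) Carry out i) and ii) for $t=N,\dots,1$. Here $g=g_t$ and $f=f_t$, the $f^i$ are the components of $f$, and all derivatives are taken at $(\bar x_t,\bar u_t)$.

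i) Form the coefficients

$$A_t=\tfrac12\Big[g_{xx}+2f_x^TP_{t+1}f_x+\sum_{i=1}^n(Q_{t+1})_if^i_{xx}\Big], \tag{A.1}$$

$$B_t^T=g_{xu}+2f_x^TP_{t+1}f_u+\sum_{i=1}^n(Q_{t+1})_if^i_{xu}, \tag{A.2}$$

$$C_t=\tfrac12\Big[g_{uu}+2f_u^TP_{t+1}f_u+\sum_{i=1}^n(Q_{t+1})_if^i_{uu}\Big], \tag{A.3}$$

$$D_t=g_u+f_u^TQ_{t+1}, \tag{A.4}$$

$$E_t=g_x+f_x^TQ_{t+1}. \tag{A.5}$$

ii) Form the feedback and value coefficients

$$\alpha_t=-\tfrac12C_t^{-1}D_t,\qquad \beta_t=-\tfrac12C_t^{-1}B_t, \tag{A.6}$$

$$P_t=A_t-\tfrac14B_t^TC_t^{-1}B_t,\qquad Q_t=E_t-\tfrac12B_t^TC_t^{-1}D_t, \tag{A.7}$$

$$\theta_t=\theta_{t+1}-\tfrac12D_t^TC_t^{-1}D_t. \tag{A.8}$$

**Step 3:** (Forward sweep) For a step length $\varepsilon$, define the policy $U(\varepsilon)$ by

$$x_1=\bar x_1,\qquad u_t=\bar u_t+\varepsilon\alpha_t+\beta_t(x_t-\bar x_t),\qquad x_{t+1}=f_t(x_t,u_t). \tag{A.9}$$

i) With the full step, the next policy is $U(1)$.

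ii) With the line search, the next policy is $U(\varepsilon)$ for the first $\varepsilon$ among $1,\tfrac12,\tfrac14,\dots$ such that $J(U(\varepsilon))-J(\bar U)<\sigma\varepsilon\theta_1$. If $\theta_1=0$, no step is taken and the policy is left unchanged.
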